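# Information Flow in the Strong Interference Regime: Comparing One Receiver with an Average of Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract:*** An interference network is in the strong interference regime if it loses no capacity when every receiver decodes all the messages it hears. Farsani gave a sufficient condition for arbitrary topologies, built from chains of more-capable comparisons. We prove a strictly more general condition for finite-input and vector Gaussian networks, in which a receiver need only dominate an *average* of other receivers. For the fully connected $K$-user vector Gaussian interference channel, this gives a system of linear matrix inequalities. In a three-parameter symmetric family with multi-antenna receivers, it enlarges the earlier regime from a plane to a solid region. It also covers an open set of finite-alphabet channels that the earlier condition misses.

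We then prove that the averaged condition is necessary as well as sufficient for every fully connected network that is closed and balanced. Closed means that the message structure is closed under unions, as in the $K$-user interference channel with all common messages. Balanced means that the multicast problem has a full-support optimizer and every receiver limits its value. With Gaussian noise the characterization is single-letter. For general finite alphabets it is multi-letter. When likelihood ratios are bounded, we place it between two single-letter divergence conditions that differ by a factor depending only on the bound. Finally, with private messages only, we determine the regime exactly at high power on a full-dimensional part of the symmetric family.

## Contents

- I. Introduction
- II. Preliminaries
- III. Information Flow in Strong Interference Regime
- IV. Necessity of the Conditions
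- V. Examples and Discussion
- Conclusion

# I. INTRODUCTION

When can the receivers of a network decode all their interference at no cost? For the two-user Classical Interference Channel (CIC), sufficient conditions were found by Carleial [2], Sato [3], Han and Kobayashi [4], and Costa and El Gamal [5]. They were extended to a common message in [6] and to multiple antennas in [7, 8]. For more users, capacity results include lattice decoding of very strong interference [9], mixed strong and very strong links [10], and cyclic channels [11].

The most general result we know is Theorem 11 of Farsani [1], which applies to every single-hop topology. Variants with auxiliary variables appear in [12], and related sum-capacity results in [13]. The theorem requires each receiver to head a chain of more-capable comparisons. In a fully connected CIC, receiver $j$ must therefore be better than one particular other receiver for *every* joint law of the interfering inputs. This is restrictive, and [1] does not establish that it is necessary.

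Our observation is that several receivers can usually decode the same interference once the other messages are given. Their normalized equivocations all vanish, so it suffices to dominate their average. The difficulty is that an averaged comparison for one letter need not extend to blocks (Section V.C). In Section II we give single-letter conditions under which it does. They rest on known properties of mutual information: concavity in the signal-to-noise ratios [15], monotonicity under contractions [16], and pairwise-distance bounds [18, 19].

In Section III we prove a capacity theorem for arbitrary topologies (Theorem 1) that contains [1, Th. 11]. For the fully connected vector Gaussian CIC with $G_j=H_j^{\mathsf T}H_j$, it suffices that, for each $j$ and each nonempty set $T$ of other users,
$$G_j[T]\succeq\sum_{i\in T}\lambda_i\,G_i[T]$$
for some probability vector $\lambda$. Here $G[T]$ is the principal submatrix belonging to the transmitters in $T$. The conditions of [1] force this to hold with $\lambda$ a unit vector.

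In Section IV we prove that the averaged condition cannot be weakened for fully connected, closed and balanced networks (Theorem 2). If it fails, superposition coding achieves a larger sum rate than any scheme in which all receivers decode all messages. The channel and the powers are fixed in this statement.

In Section V we show that the gain over [1] is strict, for both Gaussian and finite-alphabet channels. We also find an exact high-power threshold for a symmetric family with private messages only (Theorem 3).

# II. PRELIMINARIES

Logarithms are natural. The network is memoryless, and its independent uniform messages are indexed by a finite set $\mathbb M$. Message $m$ is known to a nonempty set $\Delta_m$ of transmitters and demanded by a nonempty set $\nabla_m$ of receivers. For $S\subseteq\mathbb M$, put
$$\Delta(S)=\bigcup_{m\in S}\Delta_m,\qquad \nabla(S)=\bigcup_{m\in S}\nabla_m,\qquad S^c=\mathbb M\setminus S.$$
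Every transmitter knows some message, and every receiver demands some message.

Let $\mathcal D_j$ be the set of messages demanded by receiver $j$. Let $\mathcal N_j$ be the set of messages known to some transmitter whose input affects the law of $Y_j$. As in [1], we assume $\mathcal D_j\subseteq\mathcal N_j$. The network is *fully connected* if $\mathcal N_j=\mathbb M$ for all $j$. A sequence of codes is *reliable* if its rates are bounded and its average error probability tends to zero.

We treat two classes of networks.

- A *finite-input network* has finite input alphabets, arbitrary outputs and no cost constraint.
- A *vector Gaussian network* has outputs $Y_j=H_jX+Z_j$, where $X$ stacks the real input vectors and $Z_j$ is standard Gaussian. Each transmitter has a positive average power limit.

In the Gaussian case we write
$$G_j=H_j^{\mathsf T}H_j,\qquad C_j(\Sigma)=\tfrac12\log\det(I+H_j\Sigma H_j^{\mathsf T}).$$

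Let $\mathcal R$ be the closure of the set of nonnegative rate vectors satisfying
$$\sum_{m\in\Omega}R_m\le I(W_\Omega;Y_j\mid W_{\Omega^c},Q)\qquad\text{for all $j$ and all }\Omega\subseteq\mathcal N_j, \tag{1}$$
for some independent finite-valued $Q$ and $(W_m)_{m\in\mathbb M}$. Each input is a function of $Q$ and of the variables $W_m$ of its own messages, and obeys any power limit. This is the region [1, (223)–(224)]. It is achieved by independent random codebooks, with receiver $j$ jointly decoding $\mathcal N_j$; see also [22]. The network is in the *strong interference regime* if its capacity region equals $\mathcal R$.

An *observer* is any memoryless channel whose input is the whole input tuple $X$. Receivers and groups of receivers are examples.

For a set $T$ of transmitters, write $x\sim_Tx'$ if $x$ and $x'$ agree outside $T$. A *$T$-ensemble* is a finitely supported random input sequence $X^n$ whose components outside $T$ are deterministic.

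***Definition 1:*** *Let $V,V_1,\dots,V_r$ be observers and let $\lambda$ be a probability vector. We write $V\trianglerighteq_T\sum_\alpha\lambda_\alpha V_\alpha$ if*
$$I(X^n;V^n)\ge\sum_\alpha\lambda_\alpha I(X^n;V_\alpha^n) \tag{2}$$
*for every $n$ and every $T$-ensemble $X^n$.*

## ➢ Comparison Lemmas

The first lemma is the familiar tensorization of the more-capable order; see [14] and [1, Lemma 3].

***Lemma 1)*** *If $r=1$, it suffices to check* (2) *for $n=1$.*

*Proof of Lemma 1)* Write $V'=V_1$ and $O_\ell=(V^{\ell-1},V'^{\,n}_{\ell+1})$. Changing one output at a time gives
$$I(X^n;V^n)-I(X^n;V'^n)=\sum_{\ell=1}^n\big[I(X_\ell;V_\ell\mid O_\ell)-I(X_\ell;V'_\ell\mid O_\ell)\big],$$
where $\ell$ is the time index. Given $O_\ell$, the letter $X_\ell$ is a $T$-ensemble and its channels are unchanged. Hence every term is nonnegative. ■

***Lemma 2)*** *Let $V=\varphi(X)+Z$ and $V_\alpha=\varphi_\alpha(X)+Z_\alpha$, with standard Gaussian noises and arbitrary maps into Euclidean spaces. Then $V\trianglerighteq_T\sum_\alpha\lambda_\alpha V_\alpha$ if and only if*
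$$\|\varphi(x)-\varphi(x')\|^2\ge\sum_\alpha\lambda_\alpha\|\varphi_\alpha(x)-\varphi_\alpha(x')\|^2\qquad\text{for all }x\sim_Tx'. \tag{3}$$

*Proof of Lemma 2)* We use two published facts about a finitely supported random variable $\xi$ and independent standard Gaussian noises.

(F1) For any maps $f_\alpha$, the function $\gamma\mapsto I\big(\xi;(\sqrt{\gamma_\alpha}f_\alpha(\xi)+Z_\alpha)_\alpha\big)$ is concave on $\mathbb R_+^r$. This is [15, Th. 5]; see also the proof of [17, Prop. 2.1].

(F2) If $\|f(u)-f(u')\|\ge\|\bar f(u)-\bar f(u')\|$ on the support of $\xi$, then $I(\xi;f(\xi)+Z)\ge I(\xi;\bar f(\xi)+Z)$. This is the entropic Kneser–Poulsen theorem [16, Th. 1.7], after padding with zeros to equalize the dimensions.

Assume (3), and let $\xi=X^n$ be a $T$-ensemble. Let $f$ and $f_\alpha$ apply $\varphi$ and $\varphi_\alpha$ letter by letter, and put $\bar f=(\sqrt{\lambda_\alpha}f_\alpha)_\alpha$. Summing (3) over time gives the hypothesis of (F2). The point $\lambda$ is a convex combination of unit vectors, so (F2) and (F1) give
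$$I(X^n;V^n)\ge I(\xi;\bar f(\xi)+Z)\ge\sum_\alpha\lambda_\alpha I(X^n;V_\alpha^n).$$

Conversely, take $n=1$, and let $X=x$ with probability $\varepsilon$ and $X=x'$ otherwise. As $\varepsilon\to0$, the ratio $I(X;V)/\varepsilon$ tends to the divergence between the two output laws, which is $\frac12\|\varphi(x)-\varphi(x')\|^2$. The same holds for each $V_\alpha$, and (3) follows. ■

The analogue of (F1) fails for general channels [17], so the next lemma has a gap between its conditions. For an observer $V$ with transition law $w$, define
$$D_V(x,x')=D\big(w(\cdot|x)\,\|\,w(\cdot|x')\big),\qquad B_V(x,x')=-\log\int\sqrt{dw(\cdot|x)\,dw(\cdot|x')}.$$
For $\kappa\ge3$ put $c(\kappa)=4+2\log\kappa$. For $1\le\kappa<3$ put
$$c(\kappa)=\min\Big\{4+2\log\kappa,\ \frac{\kappa^2}{1-(\kappa-1)^2/4}\Big\}.$$
Thus $c(\kappa)\to1$ as $\kappa\to1$.

***Lemma 3)*** *Let the input alphabets be finite, and put $\bar D=\sum_\alpha\lambda_\alpha D_{V_\alpha}$. The inequalities below range over all ordered pairs $x\sim_Tx'$. For the relation $V\trianglerighteq_T\sum_\alpha\lambda_\alpha V_\alpha$:*

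1. *$D_V\ge\bar D$ is necessary.*
2. *$B_V\ge\bar D$ is sufficient.*
3. *$D_V\ge c(\kappa)\bar D$ is sufficient, provided all these observers have finite outputs and satisfy $w(y|x)\le\kappa\,w(y|x')$ for all $y,x,x'$.*

*Proof of Lemma 3)* Part 1 follows from the two-point input used in Lemma 2.

For part 2, let $p$ be the law of a $T$-ensemble, and put
$$\Psi(d)=-\sum_up(u)\log\sum_{u'}p(u')e^{-d(u,u')}.$$
This functional is increasing in $d$, and it is concave by Hölder's inequality. Every channel satisfies $\Psi(B)\le I\le\Psi(D)$ [18, (12)–(13)], where the lower bound goes back to [19]. Both $B$ and $D$ add over letters. Writing the same symbols for their block versions, we obtain
$$I(X^n;V^n)\ge\Psi(B_V)\ge\Psi(\bar D)\ge\sum_\alpha\lambda_\alpha\Psi(D_{V_\alpha})\ge\sum_\alpha\lambda_\alpha I(X^n;V_\alpha^n).$$

For part 3, likelihood ratios bounded by $\kappa$ give $D_V\le(4+2\log\kappa)(1-e^{-B_V})$ [20, Lemma 5]. Since $1-e^{-B_V}\le B_V$, the constant $4+2\log\kappa$ suffices by part 2.

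Now let $\kappa<3$, and put $b=(\kappa-1)^2/4<1$. For each observer, discard outputs of zero probability and set
$$w_y=\min_xw(y|x),\qquad \varphi_V(x)=\big(w(y|x)/\sqrt{w_y}\big)_y,\qquad d_V(x,x')=\|\varphi_V(x)-\varphi_V(x')\|^2.$$
Then $d_V\le(\kappa-1)^2\sum_yw_y\le4b$. For $u,v\in[w_y,\kappa w_y]$, Taylor's formula gives
$$\frac{(u-v)^2}{2\kappa w_y}\le u\log\frac uv-u+v\le\frac{(u-v)^2}{2w_y}.$$
Put $\sigma^2=\operatorname{tr}\operatorname{Cov}\varphi_V(X)$ for an arbitrary input law. Summing over $y$ yields
$$\frac{d_V}{2\kappa}\le D_V\le\frac{d_V}2,\qquad \frac{\sigma^2}{2\kappa}\le I(X;V)\le\frac{\sigma^2}2. \tag{4}$$

Introduce the Gaussian observer $\Gamma_V(\gamma)=\sqrt\gamma\,\varphi_V(X)+Z$. Let $\Phi_\gamma$ be the conditional covariance of $\varphi_V(X)$ given its output, and let $q(\gamma)=\mathbb E\operatorname{tr}\Phi_\gamma$. The derivative identities of [21, 15] are
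$$\frac d{d\gamma}I(X;\Gamma_V(\gamma))=\frac{q(\gamma)}2,\qquad q'(\gamma)=-\mathbb E\operatorname{tr}\Phi_\gamma^2.$$
The range of $\varphi_V$ has squared diameter at most $4b$, so $\Phi_\gamma\preceq bI$. Hence $\sigma^2e^{-b\gamma}\le q(\gamma)\le\sigma^2$. Integrating and using $1-e^{-z}\ge z/(1+z)$ gives
$$\frac{\sigma^2}2\,\frac\gamma{1+b\gamma}\le I(X;\Gamma_V(\gamma))\le\frac{\sigma^2}2\,\gamma. \tag{5}$$

By (4), (5) and Lemma 1,
$$V\trianglerighteq_T\Gamma_V(1/\kappa),\qquad \Gamma_{V_\alpha}\big(1/(1-b)\big)\trianglerighteq_TV_\alpha.$$
If $D_V\ge\kappa^2\bar D/(1-b)$, then (4) gives
$$d_V/\kappa\ge\sum_\alpha\lambda_\alpha d_{V_\alpha}/(1-b).$$
Lemma 2 now supplies the comparison between the Gaussian observers, which completes the chain. ■

# III. INFORMATION FLOW IN STRONG INTERFERENCE REGIME

## III.A) K-User Classical Interference Channel

In the $K$-user CIC, message $k$ has $\Delta_k=\nabla_k=\{k\}$. In the CIC *with all common messages*, every nonempty $T\subseteq\{1,\dots,K\}$ has a message with $\Delta=\nabla=T$. For $K=2$, this is the channel of [6] and [1, Sec. IV.A.1].

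The idea is already visible with three users and private messages. Suppose that each single input, with the others fixed, is seen at least as well at every receiver as at its own. Given $M_1$, receiver 2 can then decode $M_2$ followed by $M_3$. Receiver 3 can do the same in the opposite order. Receiver 1 learns $M_1$ by itself, so it need only satisfy
$$Y_1\trianglerighteq_{\{2,3\}}\lambda Y_2+(1-\lambda)Y_3$$
for some $\lambda\in[0,1]$. It need not dominate either receiver alone.

For $K$ users in Gaussian noise, the same reasoning gives the following regime.

**A strong interference regime for the fully connected $K$-user vector Gaussian CIC**
$$\boxed{\begin{array}{c}\text{For every $j$ and every nonempty $T\not\ni j$, some probability vector $\lambda$ satisfies}\\[2pt] G_j[T]\succeq\displaystyle\sum_{i\in T}\lambda_iG_i[T].\end{array}} \tag{6}$$

It holds at all powers, with or without common messages. We prove it in Corollary 1.

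## III.B) General Interference Network

***Definition 2:*** *A pair $(V,S)$, with $V$ an observer and $S\subseteq\mathbb M$, is* certified *if it is obtained by finitely many uses of the following rules.*

- **(R1)** *Every pair $(V,\emptyset)$ is certified.*
- **(R2)** *If $(V,S')$ is certified, $Y_i$ is a function of $V$, and $S'\subseteq S\subseteq S'\cup\mathcal D_i$, then $(V,S)$ is certified.*
- **(R3)** *If $(V_1,S),\dots,(V_r,S)$ are certified and $V\trianglerighteq_{\Delta(S)}\sum_\alpha\lambda_\alpha V_\alpha$, then $(V,S)$ is certified.*
- **(R4)** *Let $(V',S')$ and $(V'',S'')$ be certified, with $S'\cap S''=\emptyset$. If the law of $V'$ does not depend on the inputs in $\Delta(S'')$, then $((V',V''),S'\cup S'')$ is certified. Here $V'$ and $V''$ are taken conditionally independent given $X$.*

Lemmas 1–3 provide single-letter tests for (R3).

***Theorem 1)*** **General Interference Networks**

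*Consider a finite-input or vector Gaussian network of arbitrary topology. If $(Y_j,\mathcal N_j)$ is certified for every receiver $j$, then the capacity region is $\mathcal R$.*

*Proof of Theorem 1)* Fix a reliable sequence of codes, and put
$$e(V,S)=H(M_S\mid V^n,M_{S^c}).$$
We show that $e(V,S)=o(n)$ for every certified pair. This is immediate for (R1).

For (R2), the chain rule gives
$$e(V,S)=H(M_{S\setminus S'}\mid V^n,M_{S^c})+e(V,S')\le H(M_{\mathcal D_i}\mid Y_i^n)+e(V,S').$$
The first term on the right is $o(n)$ by Fano's inequality.

For (R3), fix a value of $M_{S^c}$. The transmitters outside $\Delta(S)$ then send fixed sequences, so $X^n$ is a $\Delta(S)$-ensemble. Moreover,
$$e(V,S)=H(M_S)-I(X^n;V^n\mid M_{S^c}).$$
Apply (2) for each value of $M_{S^c}$ and average. This gives $e(V,S)\le\sum_\alpha\lambda_\alpha e(V_\alpha,S)$.

For (R4), put $S=S'\cup S''$. The chain rule gives
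$$e((V',V''),S)\le H(M_{S'}\mid V'^n,M_{S^c})+e(V'',S'').$$
The messages $M_{S''}$ are independent of $(V'^n,M_{\mathbb M\setminus S''})$. Hence the first term equals $e(V',S')$.

Now let $\Omega\subseteq\mathcal N_j$. Since $e(Y_j,\Omega)\le e(Y_j,\mathcal N_j)=o(n)$, we have
$$n\sum_{m\in\Omega}R_m\le I(M_\Omega;Y_j^n\mid M_{\Omega^c})+o(n)\le\sum_{\ell=1}^nI(M_\Omega;Y_{j,\ell}\mid M_{\Omega^c})+o(n).$$
The last step holds because the outputs at different times are independent given all the messages. Take $W_m=M_m$ and let $Q$ be a uniform time index. All the constraints (1) then hold up to $o(1)$ for one choice of variables, so the rates lie in $\mathcal R$. Achievability was recalled after (1). ■

***Remark 1)*** Theorem 1 contains [1, Th. 11]. For each $j$, that theorem partitions $\mathcal N_j\setminus\mathcal D_j$ into sets $S_1,\dots,S_L$. It chooses groups of receivers $A_1,\dots,A_L$ such that every message in $S_l$ is demanded within $A_l$. Put $A_{L+1}=\{j\}$. By Lemma 1, its conditions (221)–(222) give
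$$Y_{A_{l+1}}\trianglerighteq_{\Delta(S_1\cup\dots\cup S_l)}Y_{A_l},\qquad l=1,\dots,L.$$
Alternating (R2) and (R3) certifies $(Y_{A_l},S_1\cup\dots\cup S_l)$ for each $l$, and then $(Y_j,\mathcal N_j)$. This uses (R3) only with $r=1$, and does not use (R4).

***Corollary 1)*** *A fully connected finite-input or vector Gaussian network has capacity region $\mathcal R$ if the following holds:*

**(A)** *For every nonempty $S\subseteq\mathbb M$ and every $j\notin\nabla(S)$, some probability vector $\lambda$ satisfies*
$$Y_j\trianglerighteq_{\Delta(S)}\sum_{i\in\nabla(S)}\lambda_iY_i.$$

*For the vector Gaussian CIC, with or without common messages,* (A) *is equivalent to* (6).

*Proof of Corollary 1)* We certify $(Y_j,S)$ for all $j$ by induction on $|S|$, starting from (R1). If $i\in\nabla(S)$, then $S\setminus\mathcal D_i$ is smaller than $S$, so (R2) certifies $(Y_i,S)$. Condition (A) and (R3) then cover the other receivers. In the CIC, $\Delta(S)=\nabla(S)$ ranges over all nonempty sets of users, and Lemma 2 turns (A) into (6). ■

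With private messages only, the independence of the inputs allows more. Partition $T$ into blocks and choose a user $i(A)\in A$ from each block $A$. Let $\mathcal G(T)$ be the convex hull of all the resulting block-diagonal matrices $\bigoplus_AG_{i(A)}[A]$.

***Corollary 2)*** *Consider a fully connected vector Gaussian CIC with private messages only. Suppose that for every $j$ and every nonempty $T\not\ni j$, we have $G_j[T]\succeq G$ for some $G\in\mathcal G(T)$. Then the capacity region is $\mathcal R$. Explicitly, it is the union over covariances $\Sigma_k\succeq0$ with $\operatorname{tr}\Sigma_k\le P_k$ of the regions*
$$\sum_{k\in T}R_k\le\tfrac12\log\det\Big(I+\sum_{k\in T}H_{jk}\Sigma_kH_{jk}^{\mathsf T}\Big)\qquad\text{for all $j$ and all $T$}, \tag{7}$$
*where $H_{jk}$ is the block of $H_j$ belonging to transmitter $k$.*

*Proof of Corollary 2)* We again certify $(Y_j,T)$ for all $j$ by induction on $|T|$. Rule (R2) handles $j\in T$.

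For a block $A\subseteq T$, the pair $(Y_{i(A)},A)$ is therefore already certified. By Lemma 2 and (R3), so is $(V_A,A)$, where
$$V_A=\sum_{k\in A}H_{i(A)k}X_k+Z.$$
This observer depends only on the inputs in $A$. Rule (R4) combines the blocks into an observer certified for $T$, with Gram matrix $\bigoplus_AG_{i(A)}[A]$. Lemma 2 and (R3) now certify $(Y_j,T)$ for $j\notin T$.

Finally, (7) is the standard evaluation of $\mathcal R$ for a compound Gaussian multiple access channel. ■

# IV. NECESSITY OF THE CONDITIONS

***Definition 3:*** *A network is* closed *if, for any two messages $m$ and $m'$, some message has transmitter set $\Delta_m\cup\Delta_{m'}$ and receiver set $\nabla_m\cup\nabla_{m'}$.*

The CIC with all common messages is closed. A closed network has a message, labelled $0$, that is known to all transmitters and demanded by all receivers. The capacity for this message alone is
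$$C_0=\max_{P_X}\min_jI(X;Y_j). \tag{8}$$
In the Gaussian case, $C_0=\max_\Sigma\min_jC_j(\Sigma)$ over joint covariances obeying the power limits.

***Definition 4:*** *A network is* balanced *if both of the following hold.*

1. *The maximum* (8) *is attained by a law of full support, or by a positive definite covariance in the Gaussian case.*
2. *Deleting any one receiver from the minimum strictly increases its value.*

Balance concerns only the single-letter concave program (8). We verify it for a symmetric family in Proposition 1.

***Theorem 2)*** **Characterization of the Strong Interference Regime**

*For a fully connected closed network, either finite-input or vector Gaussian, the following are equivalent:*

*(a) Condition* (A) *holds.*

*(b) Every reliable sequence of codes has $H(M_{\mathbb M}\mid Y_j^n)=o(n)$ for every $j$.*

*If the network is also balanced, they are equivalent to each of the following:*

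*(c) The capacity region is $\mathcal R$.*

*(d) The sum capacity is $C_0$.*

*Proof of Theorem 2)* The proofs of Theorem 1 and Corollary 1 show that (a) implies (b) and (c). Taking $\Omega=\mathbb M$ in (1) bounds the sum rate in $\mathcal R$ by $C_0$, and message $0$ attains this value. So (c) implies (d).

Suppose now that (A) fails for $S$ and $j$. By closure, some message $m$ has $\Delta_m=\Delta(S)$ and $\nabla_m=\nabla(S)$. In particular, $j\notin\nabla_m$ and $m\ne0$.

*Step 1: an input that every receiver in $\nabla_m$ sees better than receiver $j$.*

In the finite-input case, consider the vectors
$$v=\big(I(X^n;Y_i^n)-I(X^n;Y_j^n)\big)_{i\in\nabla_m}$$
over all $n$ and all $\Delta_m$-ensembles. They are closed under addition, by concatenation of independent ensembles.

Suppose that none is strictly positive in every coordinate. Then no convex combination is strictly positive either, since its weights could be made rational and the denominators cleared. Separate their convex hull from the open positive orthant. This gives a probability vector $\lambda$ with $\lambda\cdot v\le0$ for every $v$, contradicting the failure of (A).

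Thus some length $n$ and some $\Delta_m$-ensemble with law $\mu$ satisfy
$$J_j<\rho,\qquad\text{where}\quad J_i=I_\mu(X^n;Y_i^n),\quad \rho=\min_{i\in\nabla_m}J_i. \tag{9}$$

In the Gaussian case, apply the same separation to the vectors $\big(\operatorname{tr}((G_i-G_j)\Sigma)\big)_{i\in\nabla_m}$, with $\Sigma\succeq0$ supported on $\Delta_m$. By Lemma 2, some $\Sigma_0$ makes every coordinate positive. We have $C_i(\varepsilon\Sigma_0)=\frac\varepsilon2\operatorname{tr}(G_i\Sigma_0)+o(\varepsilon)$. Hence (9) holds with $n=1$ and $\mu$ the centered Gaussian law of covariance $\varepsilon\Sigma_0$, for all small $\varepsilon>0$. We take $\varepsilon$ small enough to meet the power limits strictly.

*Step 2: statement (b) fails.*

Give only message $m$ a positive rate, strictly between $J_j/n$ and $\rho/n$. Random coding with $\mu$ gives codes of length $nN$ that all receivers in $\nabla_m$ decode reliably. The codewords can be chosen with empirical block laws tending to $\mu$, or with empirical second moments tending to those of $\mu$ in the Gaussian case. Concavity then gives
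$$I(M_m;Y_j^{nN})\le NJ_j+o(N).$$
The equivocation at receiver $j$ therefore grows linearly.

*Step 3: inserting $\mu$ into a nearly optimal multicast input.*

Assume now that the network is balanced. Let $P^*$ be a full-support maximizer of (8). Let $P'$ give mutual information greater than $C_0$ at every receiver $i\ne j$. For $0<\eta\le\frac12$, put $P_\eta=(1-\eta)P^*+\eta P'$.

In the Gaussian case, mix the covariances instead, and let $P_\eta$ be centered Gaussian with covariance $\Sigma_\eta=(1-\eta)\Sigma^*+\eta\Sigma'$. In both cases, concavity shows that $c_i=I_{P_\eta}(X;Y_i)$ satisfies
$$c_i>C_0\quad(i\ne j),\qquad c_j\ge(1-\eta)C_0. \tag{10}$$
Full connectivity gives $C_0>0$.

We construct $(U,X^n)$ such that the inputs outside $\Delta_m$ are functions of $U$, and
$$I(X^n;Y_i^n)=nc_i,\qquad I(X^n;Y_i^n\mid U)=\theta J_i\qquad\text{for all }i. \tag{11}$$
Here $\theta>0$ and $\mu$ will not depend on $\eta$, and $\theta\rho<nC_0$.

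In the finite-input case, choose $\theta\in(0,1)$ so small that $\theta\rho<nC_0$ and $\theta\le(\min_xP^*(x)/2)^n$. Then $\theta\mu\le P_\eta^{\otimes n}$. With probability $\theta$, let $U$ be a special symbol and draw $X^n$ from $\mu$. Otherwise, draw $X^n$ from $(P_\eta^{\otimes n}-\theta\mu)/(1-\theta)$ and put $U=X^n$. The law of $X^n$ is exactly $P_\eta^{\otimes n}$, so (11) holds.

In the Gaussian case, take $\theta=1$. Choose $\varepsilon$ so small that $\varepsilon\Sigma_0\preceq\Sigma^*/2$ and $\rho<C_0$. Let $U$ be centered Gaussian with covariance $\Sigma_\eta-\varepsilon\Sigma_0$. Obtain $X$ by adding to $U$ an independent vector with law $\mu$. Again (11) holds.

*Step 4: statement (d) fails.*

Fix $r\in(\theta J_j,\theta\rho)$ and set $R_m=r/n$. Use superposition coding on $n$-letter blocks, with message $0$ in the cloud $U$ and message $m$ in the satellite $X^n$. Transmitters outside $\Delta_m$ need only the cloud, so the encoding is admissible.

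A receiver with $\theta J_i>r$ can decode both messages if $nR_0+r<nc_i$. All receivers in $\nabla_m$ are of this kind. Every other receiver needs only message $0$, and can decode the cloud if $nR_0<nc_i-\theta J_i$. Thus we may take any $R_0\ge0$ with
$$R_0+R_m<\min_i\Big\{c_i+\frac{(r-\theta J_i)^+}n\Big\}.$$
Choose $\eta<(r-\theta J_j)/(nC_0)$. By (10), every term in this minimum exceeds $C_0$. Since $R_m<C_0$, a sum rate above $C_0$ is achievable. ■

Combining Theorem 2 with Lemmas 1–3 gives explicit criteria.

***Corollary 3)*** *Consider a fully connected balanced $K$-user CIC with all common messages. Each condition below is required for every $j$ and every nonempty $T\not\ni j$, with a probability vector $\lambda$ on $T$ depending only on $(j,T)$.*

1. *A vector Gaussian channel is in the strong interference regime if and only if* (6) *holds.*
2. *A finite-input channel $Y_j=\varphi_j(X)+Z_j$ with standard Gaussian noise is in the regime if and only if*
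$$\|\varphi_j(x)-\varphi_j(x')\|^2\ge\sum_{i\in T}\lambda_i\|\varphi_i(x)-\varphi_i(x')\|^2\qquad\text{for all }x\sim_Tx'.$$
3. *For finite alphabets with likelihood ratios at most $\kappa$, the condition*
$$D_{Y_j}(x,x')\ge c\sum_{i\in T}\lambda_iD_{Y_i}(x,x')\qquad\text{for all }x\sim_Tx'$$
*is necessary with $c=1$ and sufficient with $c=c(\kappa)$.*
4. *For $K=2$ and finite alphabets, the conditions of* [5, 6] *are necessary as well as sufficient.*

***Remark 2)*** The sufficiency statements need neither balance nor common messages. The factor $c(\kappa)$ does not depend on the number of users or on the alphabet sizes.

# V. EXAMPLES AND DISCUSSION

## V.A) The Symmetric Gaussian Channel

Let $K\ge3$ single-antenna transmitters have a common power limit $P$. Suppose the receivers have positive definite Gram matrices with entries
$$(G_j)_{jj}=1,\qquad (G_j)_{kk}=g,\qquad (G_j)_{jk}=s,\qquad (G_j)_{kl}=t \tag{12}$$
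for distinct $j,k,l$. Receivers with $K$ antennas can realize any such matrices.

Theorem 11 of [1] requires $G_j[T]\succeq G_i[T]$ for $T=\{1,\dots,K\}\setminus\{j\}$ and some $i\in T$. For $k\in T\setminus\{i\}$, the difference has $(k,k)$ entry zero and $(i,k)$ entry $t-s$. **That theorem therefore applies only when $t=s$.**

***Proposition 1)*** *For the channel* (12), *condition* (6) *is equivalent to*
$$-\frac{g-1}{2(K-2)}\le t-s\le\frac{g-1}2. \tag{13}$$
*If the off-diagonal entries of $G_1^{-1}$ are not all equal, the channel is balanced for all sufficiently large $P$. At each such power, the channel with all common messages is in the strong interference regime if and only if* (13) *holds.*

*Proof of Proposition 1)* Averaging over permutations of $T$ shows that $\lambda$ may be taken uniform. Put $\tau=|T|$ and $\bar G=\tau^{-1}\sum_{i\in T}G_i[T]$. The matrix $\tau(G_j[T]-\bar G)$ has diagonal entries $g-1$ and off-diagonal entries $2(t-s)$. Its eigenvalues are
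$$g-1+2(\tau-1)(t-s)\qquad\text{and, if }\tau\ge2,\qquad g-1-2(t-s).$$
They are nonnegative for all $1\le\tau\le K-1$ exactly when (13) holds.

Each $C_j$ is strictly concave. The maximizer $\Sigma^*$ of (8) is therefore unique and invariant under permutations of the users. The covariance $PI$ gives $\frac K2\log P+O(1)$, while singular covariances give at most $\frac{K-1}2\log P+O(1)$. Hence $\Sigma^*\succ0$ for large $P$.

The gradient of $C_j$ at $\Sigma^*$ is $A_j/2$, where $A_j=(G_j^{-1}+\Sigma^*)^{-1}$. By symmetry, all the $C_j$ have the same derivative in the direction $\mathbf 1\mathbf 1^{\mathsf T}-I$. Both signs of this direction are feasible, so that derivative is zero. The permutation-invariant matrix $\sum_iA_i$ is therefore diagonal.

Fix $j$, and let $E$ be the off-diagonal part of $A_j$. If $E$ were zero, $G_j^{-1}+\Sigma^*$ would be diagonal, contrary to the hypothesis. Thus
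$$\operatorname{tr}(A_jE)>0,\qquad \sum_i\operatorname{tr}(A_iE)=0.$$
The terms with $i\ne j$ are equal by symmetry, so they are negative. A small step from $\Sigma^*$ in the direction $-E$ is feasible and increases every $C_i$ with $i\ne j$. The channel is balanced, and Theorem 2 applies. ■

***Example 1:*** Take $K=3$, $g=\frac32$, $s=\frac9{10}$, $t=\frac{11}{10}$ and $P=10$, with private messages only. Then (13) holds strictly, although $t\ne s$. By (7), the capacity region is
$$R_k\le\tfrac12\log11,\qquad R_k+R_l\le\tfrac12\log95\quad(k\ne l),\qquad R_1+R_2+R_3\le\tfrac12\log675.$$
The last bound is not implied by the others, since $675<95^{3/2}<11^3$.

We next show that the upper boundary in (13) can be sharp even without common messages.

***Theorem 3)*** *Consider the channel* (12) *with private messages only, and let $s,t\ge0$.*

*(a) It is in the strong interference regime for every $P$ if*
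$$g\ge1\qquad\text{and}\qquad t\le s+\frac{g-1}2. \tag{14}$$

*(b) If $s\ge g/2$ and* (14) *fails, it is outside the regime for all sufficiently large $P$.*

*Proof of Theorem 3)* (a) If $t\ge s$, then (13) holds. Suppose $t<s$. We verify the hypothesis of Corollary 2.

For $|T|=1$ the hypothesis is $g\ge1$. For $\tau=|T|\ge2$, the matrix $\bar G$ above has diagonal entries at most $g$ and off-diagonal entries $\bar t=t+2(s-t)/\tau>t$. Therefore
$$G_j[T]\succeq\frac t{\bar t}\,\bar G+\Big(1-\frac t{\bar t}\Big)I.$$
The right side lies in $\mathcal G(T)$, because the partition into singletons gives $I$.

(b) If $g<1$, one user alone achieves $\frac12\log(1+P)>\frac12\log(1+gP)$, which violates (7). Assume therefore that $g\ge1$ and $t>s+(g-1)/2$. Silence all users except 1, 2 and 3, and put
$$a=g-t,\qquad \delta=g-s^2,\qquad \delta'=g^2-t^2,\qquad \delta_3=a(2\delta-a).$$
At each of the first three receivers, the principal minors on these users are $1$ or $g$ in size one, $\delta$ or $\delta'$ in size two, and $\delta_3$ in size three. Our assumptions give
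$$0<2a<1+g-2s\le1,\qquad 0<\delta\le2s-s^2\le1. \tag{15}$$
As $P\to\infty$, the bounds (7) at full power are
$$f_j(T)=\tfrac{|T|}2\log P+\tfrac12\log\det G_j[T]+o(1). \tag{16}$$

*Case 1: $\delta'<\delta$.* Silence user 1 as well, and choose $\delta''\in(\delta',\delta)$. Give users 2 and 3 the rate $\frac12\log P+\frac14\log\delta''$ each. For large $P$, their own receivers can decode both messages. The rates violate the bound $f_1(\{2,3\})$.

*Case 2: $\delta'\ge\delta$.* We have
$$\delta_3=\delta^2-(\delta-a)^2\le\delta^2\le\delta^{3/2}.$$
Equality throughout would require $a=\delta=1$, which (15) excludes. Hence, for $j\le3$,
$$\det G_j[T]>\delta_3^{|T|/3}\qquad\text{for every nonempty }T\subsetneq\{1,2,3\}. \tag{17}$$

We add a binary layer that nearly aligns at one receiver, in the spirit of interference alignment [23]. Let two users send independent uniform symbols $\pm b$, with nothing else transmitted. Let $e_{\rm in}$ be the equivocation of this pair at either of their receivers, and $e_{\rm out}$ its equivocation at the third receiver.

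By (15), the minimum squared distance at their own receivers is $4b^2(1+g-2s)$. The union bound and Fano's inequality give
$$0<e_{\rm in}\le\exp\big(-b^2(1+g-2s)/2+o(b^2)\big).$$
At the third receiver, the inputs $(b,-b)$ and $(-b,b)$ are at squared distance $8ab^2$. Equivocation is at least the minimum error probability, so the test between these two inputs gives
$$e_{\rm out}\ge\exp\big(-ab^2+o(b^2)\big).$$
By (15), we can fix $b$ so large that
$$r:=\log2-2e_{\rm in}>0,\qquad \gamma:=e_{\rm out}-10e_{\rm in}>0.$$

Each of the three users sends a Gaussian codeword $U_k^n$ of power $P-b^2$ throughout the block. Reserve three disjoint slots, each a fraction $\varepsilon$ of the block, one for each pair of users. In its slot, each member of the pair adds an independent random binary codeword of rate $r$ per slot symbol.

Each receiver first decodes all three Gaussian codewords. It treats the binary layer $L$ as noise, which is memoryless under the random code ensemble. In each slot,
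$$I(U_T;Y_j\mid U_{T^c})\ge I(U_T;Y_j\mid U_{T^c},L)-I(L;Y_j\mid U).$$
Every receiver belongs to two of the pairs. The time average of the last term is therefore $\varepsilon\beta$, where
$$\beta=6\log2-2e_{\rm in}-e_{\rm out}=6r-\gamma.$$
Reducing the power by the constant $b^2$ changes (16) only by $o(1)$. Give each Gaussian layer the rate
$$R_U=\tfrac12\log P+\tfrac16\log\delta_3-\tfrac13\varepsilon\beta-\tfrac16\varepsilon\gamma.$$
The three-user decoding constraint holds for large $P$. By (17), all smaller constraints also hold for large $P$, provided $\varepsilon>0$ is first fixed small enough.

After removing the Gaussian layers, each receiver decodes both binary codewords in each of its own two slots. The available sum rate is $2\log2-e_{\rm in}>2r$. Each individual bound is at least $\log2-e_{\rm in}>r$. So this decoding succeeds.

The total rate is
$$3R_U+6\varepsilon r=\tfrac32\log P+\tfrac12\log\delta_3+\tfrac12\varepsilon\gamma.$$
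For large $P$, it exceeds $f_1(\{1,2,3\})$. ■

***Remark 3)*** Take $g=\frac32$, $s=\frac9{10}$ and $0.81\le t<1.5$. The matrices (12) are positive definite for every $K$. The channel is in the strong interference regime at all powers exactly when $t\le1.15$. Theorem 11 of [1] covers only $t=0.9$.

## V.B) Finite Alphabets

***Example 2:*** Use the matrices of Example 1, with $H_j=G_j^{1/2}$ and inputs in $\{0,1,2\}$. Let $Y_j$ consist of three conditionally independent signs, with
$$\Pr\{(Y_j)_l=\pm1\mid x\}=\tfrac12\big(1\pm\theta(H_jx)_l\big).$$
As $\theta\to0$, the largest likelihood ratio $\kappa$ tends to one, and
$$D_{Y_j}(x,x')=\tfrac12\theta^2(x-x')^{\mathsf T}G_j(x-x')+o(\theta^2).$$
The matrices $G_j[T]-\bar G$ are positive definite. For small $\theta$, part 3 of Lemma 3 therefore gives (A), and the capacity region is $\mathcal R$.

Theorem 11 of [1] would require $Y_1\trianglerighteq_{\{2,3\}}Y_i$ for $i=2$ or $i=3$. For $x-x'=(0,1,-2)$, however,
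$$(x-x')^{\mathsf T}(G_1-G_2)(x-x')=-\tfrac3{10}.$$
The difference $(0,-2,1)$ gives the same value for $G_1-G_3$. By part 1 of Lemma 3, both comparisons fail for small $\theta$.

These are finitely many strict inequalities. The conclusions therefore persist on an open set of transition matrices.

## V.C) Discussion

The one-letter version of (2) does not imply the block version when $r>1$. Let $X=(u,v)$ consist of two bits, with $V_1=u$ and $V_2=v$. Let $V$ reveal one of the two, chosen uniformly, together with its label. Every one-letter input satisfies
$$I(X;V)=\tfrac12I(X;V_1)+\tfrac12I(X;V_2).$$
Now send a uniform bit $m$ as the two letters $(m,0),(0,m)$. Both $V_1$ and $V_2$ recover it, but $V$ does so only with probability $3/4$. This is why the comparison needs more than a one-letter mutual information inequality.

Our results have three limits.

1. For general finite alphabets, the exact condition (A) is multi-letter. Lemma 3 brackets it without giving an exact single-letter form.
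2. Without common messages, (A) need not be necessary, as Theorem 3(a) shows. We do not characterize all CICs with private messages, and we do not claim to contain the power-dependent results of [8–10].
3. In a linear Gaussian channel with single-antenna receivers, $G_j[T]$ has rank at most one. Condition (6) can then hold only if it holds with a unit vector $\lambda$, so averaging gives no gain there.

# CONCLUSION

To decode its interference, a receiver need only dominate an average of observers that can already decode it. This principle strictly extends the strong interference theorem of [1], for both finite-alphabet and vector Gaussian networks. For fully connected, closed and balanced networks, it gives exactly the strong interference regime, in single-letter form when the noise is Gaussian. It also gives the exact high-power threshold for a symmetric family with private messages only. An exact single-letter test for general finite alphabets is left open.
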